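\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\disc}{\mathbb D}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{The Sharp Initialization Sensitivity of Mirror Descent:\\
Exponential Growth at Every Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror Descent (MD) with a well-conditioned, non-quadratic regularizer can be unstable on smooth convex problems. Vansover-Hager, Schliserman, Schlisselberg and Koren (2026) showed that $T$ steps of size $\eta$ can turn an $\eps$ change in the starting point into a change of order $\min\{\log^{-3}(1/\eps),\eps e^{\Omega(\eta T)}\}$. We determine the true growth rate, and find that its exponent is of order $T$ rather than $\eta T$. For a $1$-strongly convex regularizer of condition number $\kappa>1$ and an $L$-smooth objective with $\eta L\le1$, the worst-case growth per step is exactly
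\[
\rho=\frac{\kappa+1-\eta L}{2\sqrt\kappa-\eta L}.
\]
This factor is attained in three dimensions. It stays bounded away from $1$ as $\eta\to0$, even for linear objectives. In four dimensions we obtain the lower bound $\Omega(\min\{1,\eta T,\eps e^{\Omega(T)}\})$ on a domain of constant diameter, and for small $\eps$ it persists under uniformly random perturbations. We also find the exact growth rate for trajectories that avoid the boundary, and we remove the polylogarithmic loss from the earlier bound in its original three-dimensional setting.
\end{abstract}

\section{Introduction}

Mirror Descent (MD) \cite{NY,BT} minimizes a convex function $F$ over a convex set $\W$ by iterating
\begin{equation}\label{eq:md}
w_{t+1}=\arg\min_{w\in\W}\bigl\{\eta\ip{\nabla F(w_t),w}+D_R(w,w_t)\bigr\}.
\end{equation}
Here $\eta$ is the step size and $D_R$ is the Bregman divergence of a regularizer $R$. If two runs start $\eps$ apart, how far apart can they be after $T$ steps? The answer tells us how precisely a starting point must be stored for a run to be reproducible.

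For quadratic $R$ and smooth $F$, the distance stays $O(\eps)$ \cite{HRS}. Vansover-Hager et al.\ \cite{VSSK} discovered that this can fail for a non-quadratic $R$, even one that is strongly convex and smooth in the Euclidean norm. Their main theorem gives a three-dimensional instance of constant diameter and constant condition number whose final distance is
\begin{equation}\label{eq:old}
\Omega\Bigl(\min\Bigl\{(1+\log(1/\eps))^{-3},\ \eps e^{c\eta T}\Bigr\}\Bigr).
\end{equation}
To our knowledge, this is the best existing lower bound for well-conditioned regularizers. The same paper proves upper bounds with exponent $O(\eta T)$ for entropic and Legendre regularizers, so one might expect $\eta T$ to be the right exponent in general.

We show that the right exponent is $T$. The additional growth comes from the constraint. A Bregman projection can enlarge the gap between two runs by a constant factor, however short the step that precedes it, and a single convex domain can make this happen at every iteration. We compute the largest possible factor and construct instances that attain it. For the standard step size $\eta=1/\sqrt T$, bound \eqref{eq:old} is of order $\min\{\log^{-3}(1/\eps),\eps e^{c\sqrt T}\}$, whereas ours is $\Omega(\min\{1,\eps e^{cT}\})$. Thus $\Theta(T)$ bits of the initialization can be needed to determine the output to a small constant accuracy.

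\subsection{Summary of contributions}

All our results hold for every condition number $\kappa>1$, however close to $1$. Table~\ref{tab} compares them with \eqref{eq:old}.
\begin{itemize}
\item For small $\eps$, the worst-case final distance equals $\kappa\rho^{T-1}\eps$ in every dimension $d\ge3$. For $d\ge4$ we follow the growth up to the scale of the diameter. If $\eta T$ is at most the diameter, our upper and lower bounds agree for all $\eps$, up to a factor depending only on $\kappa$ (Theorem~\ref{thm:main}).
\item For trajectories in the interior of the domain, as in \cite{VSSK}, we find the exact growth factor $\rho_\circ=1+\Theta(\eta L)$. It is attained in dimension two, the smallest possible. In dimension three we replace the first term of \eqref{eq:old} by a constant (Theorem~\ref{thm:int}).
\item The lower bound with exponent $T$ holds with probability close to one for a uniformly random small perturbation (Theorem~\ref{thm:rand}). This answers, for well-conditioned regularizers on general convex domains, the average-case question raised in \cite[Section 6]{VSSK}.
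\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Trajectories & Type & Dimension & Bound & Reference\\
\midrule
Interior & Lower & $3$ & $\Omega(\min\{\log^{-3}(1/\eps),\eps e^{\Omega(\eta T)}\})$ & \cite{VSSK}\\
\midrule
General & Lower & $\ge4$ & $\Omega(\min\{1,\eta T,\eps e^{\Omega(T)}\})$ & Theorem~\ref{thm:main}(a)\\
General & Exact, small $\eps$ & $\ge3$ & $\kappa\rho^{T-1}\eps$ & Theorem~\ref{thm:main}(b)\\
Interior & Lower & $\ge3$ & $\Omega(\min\{1,\eps e^{\Omega(\eta T)}\})$ & Theorem~\ref{thm:int}(a)\\
Interior & Exact, small $\eps$ & $\ge2$ & $\kappa\rho_\circ^{T-1}\eps$ & Theorem~\ref{thm:int}(b)\\
\bottomrule
\end{tabular}
\caption{Final distance between two runs, for constant diameter, smoothness and condition number. The factors $\rho$ and $\rho_\circ$ are defined in \eqref{eq:rho} and \eqref{eq:rhoint}.}
\label{tab}
\end{table}

\subsection{Related work}

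\paragraph{Sensitivity of first-order methods.}
Attia and Koren \cite{AK} defined initialization stability and showed that it can deteriorate exponentially for Nesterov's method. Asi et al.\ \cite{AFKT} observed that one step of entropic MD can expand distances. The closest work to ours is \cite{VSSK}, from which we borrow two ideas: one coordinate serves as a clock, and the perturbation rotates as the clock advances. That paper linearizes explicit functions and bounds the remainder. We prescribe both trajectories exactly and make use of the boundary.

\paragraph{Interpolation and quadratic constraints.}
Building a hard function from prescribed first-order data is the method of Taylor, Hendrickx and Glineur \cite{THG}, and our use of Moreau envelopes is a form of their reduction from smooth to nonsmooth interpolation. Bolte and Pauwels \cite{BP} use another kind of convex interpolation to obtain counterexamples for Bregman methods. Quadratic inequalities between gradient differences give convergence rates for MD in \cite{SFS,LLHL}. We represent these inequalities by discs in the complex plane, following the scaled relative graphs of Ryu, Hannah and Yin \cite{RHY}.

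\paragraph{Reproducibility.}
Ahn et al.\ \cite{Ahn} study the reproducibility of convex optimization under inexact oracles. The recent preprint \cite{HP} gives guarantees for stochastic MD under compatibility assumptions linking the regularizer, the objective and the domain. We make no such assumptions.

\section{Preliminaries}

\paragraph{Instances.}
All norms are Euclidean, and $D_R(u,w)=R(u)-R(w)-\ip{\nabla R(w),u-w}$. Throughout, the parameters satisfy
\[
\kappa>1,\qquad L\ge0,\qquad \eta>0,\qquad \ell:=\eta L\le1,\qquad 0<\eps\le D,\qquad T\ge1 .
\]
An \emph{instance} consists of a compact convex set $\W\subset\R^d$ with nonempty interior and diameter at most $D$, a $1$-strongly convex and $\kappa$-smooth regularizer $R$, and a convex, $1$-Lipschitz and $L$-smooth objective $F$. The case $L=0$ is that of linear objectives. A point $w_{t+1}\in\W$ solves \eqref{eq:md} if and only if
\begin{equation}\label{eq:kkt}
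\nabla R(w_t)-\eta\nabla F(w_t)-\nabla R(w_{t+1})\in N_\W(w_{t+1}),
\end{equation}
where $N_\W$ denotes the normal cone.

\paragraph{Initialization stability.}
Let $A(w_0)=w_T$ be the output of MD.

\begin{definition}[\cite{AK,VSSK}]
The initialization stability of $A$ at $w_0$ is
\[
\delta_A(w_0,\eps)=\sup\{\|A(w_0)-A(w_0')\|:\ w_0'\in\W,\ \|w_0-w_0'\|\le\eps\}.
\]
\end{definition}

We write $S_d$ for the supremum of $\delta_A(w_0,\eps)$ over all $d$-dimensional instances and all $w_0$. We write $S_d^\circ\le S_d$ for the same supremum restricted to pairs of trajectories that lie in the interior of $\W$. Finally, we put
\[
\bar\eta=\min\{\eta,D/T\}.
\]

\section{Instability at Every Step Size}\label{sec:main}

Define
\begin{equation}\label{eq:rho}
\rho=\frac{\kappa+1-\ell}{2\sqrt\kappa-\ell}=1+\frac{(\sqrt\kappa-1)^2}{2\sqrt\kappa-\ell},
\qquad
\Lambda(v)=\min_{t\in\{0,\dots,T\}}\bigl\{\eps\rho^t+v(T-t)\bigr\}.
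\end{equation}
For every admissible step size, $\frac{\kappa+1}{2\sqrt\kappa}\le\rho<\sqrt\kappa$. The quantity $\Lambda(v)$ describes a gap that is multiplied by $\rho$ until it has size about $v$, and afterwards increases by $v$ per step.

\begin{theorem}\label{thm:main}
There is a constant $c>0$, depending only on $\kappa$, such that the following hold.
\begin{enumerate}[(a)]
\item For $d\ge4$, \quad $c\,\Lambda(\bar\eta)\le S_d\le\min\{D,\,2\kappa\Lambda(\eta)\}$.
\item For $d\ge3$, \quad $\min\{\kappa\rho^{T-1}\eps,\,c\bar\eta\}\le S_d\le\kappa\rho^{T-1}\eps$.
\end{enumerate}
The upper bounds hold in every dimension.
\end{theorem}

For example, with $\kappa=4$ and linear objectives, the worst-case amplification of a small perturbation is exactly $4\cdot(5/4)^{T-1}$, whatever the step size. If $\eta T\le D$, part (a) gives $S_d=\Theta(\Lambda(\eta))$ for all $\eps$. In general, splitting the minimum in \eqref{eq:rho} at $t=(1-\gamma)T$ yields
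\begin{equation}\label{eq:cor}
S_4\ge c\min\bigl\{\gamma D,\ \gamma\eta T,\ \eps\rho^{(1-\gamma)T}\bigr\}\qquad\text{for every }\gamma\in(0,1).
\end{equation}
This should be compared with the upper bound $\min\{D,\eps+2\eta T,\kappa\rho^{T-1}\eps\}$. To reach distance $\Omega(D)$, a constant fraction of the exponent must indeed be given up, because Appendix~\ref{app:upper} also shows that
\begin{equation}\label{eq:window}
S_d\le\kappa\eps\rho^{t}+2D\sqrt{\kappa(T-t)/t}\qquad(1\le t\le T).
\end{equation}

The full proof of the lower bounds is in Appendix~\ref{app:main}.

\paragraph{Proof sketch.}
Suppose that $F$ is linear, and let $x_t$ and $\theta_t$ be the primal and dual differences of two runs. Let both runs land on an edge of $\W$ parallel to $\theta_{t-1}$, in such a way that the component of the dual difference along the edge is preserved. Then $\|\theta_t\|\cos\phi=\|\theta_{t-1}\|$, where $\phi$ is the angle between $\theta_t$ and $x_t$. By Kantorovich's inequality, the smallest possible value of $\cos\phi$ is $2\sqrt\kappa/(\kappa+1)=1/\rho$. We place the next edge parallel to $\theta_t$ and repeat. The objective only carries the iterates from one edge to the next, which is why $\eta$ does not enter the rate.

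The difficulty is to fit all these steps into one convex set, one regularizer and one objective. We let the runs move along a slightly curved path, whose curvature pays for the changes in the normal vectors. The total curvature must remain bounded. During geometric growth it is a geometric series, which is bounded until the gap is comparable to the length of a step. From then on the gap follows a spiral that turns more and more slowly. This spiral also needs only bounded curvature, and it ends at a gap proportional to the distance travelled along it.

\section{Instability Away from the Boundary}\label{sec:int}

If the iterates never touch the boundary, exponential growth must come from the curvature of $F$. The sharp factor is then $\rho_\circ\ge1$, given by
\begin{equation}\label{eq:rhoint}
\rho_\circ^2=\frac{1-\frac{\ell}{\kappa+1}}{1-\frac{\ell(\kappa+1)}{4\kappa}}
=1+\frac{\ell(\kappa-1)^2}{(\kappa+1)\bigl(4\kappa-\ell(\kappa+1)\bigr)}.
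\end{equation}
In particular, $\log\rho_\circ=\frac{(\kappa-1)^2}{8\kappa(\kappa+1)}\,\ell+O(\ell^2)$.

\begin{theorem}\label{thm:int}
Let $L>0$ and $\gamma\in(0,1)$. There are constants $c=c(\kappa)>0$ and $c'=c'(\kappa,\gamma)>0$ such that the following hold.
\begin{enumerate}[(a)]
\item For $d\ge3$, \quad $S_d^\circ\ge\min\{\eps\rho_\circ^{(1-\gamma)T},\,c'\eta T,\,c'D\}$.
\item For $d\ge2$, \quad $\min\{\kappa\rho_\circ^{T-1}\eps,\,c\bar\eta\}\le S_d^\circ\le\kappa\rho_\circ^{T-1}\eps$.
\end{enumerate}
In dimension one, $S_1\le\kappa\eps$.
\end{theorem}

Take $d=3$, $L=1$ and $D=3$, which is the setting of \eqref{eq:old}. Part (a) gives
\[
S_3^\circ=\Omega\bigl(\min\{1,\eps e^{\Omega(\eta T)}\}\bigr)
\]
when $\eta T\ge1$. When $\eta T<1$, the same bound follows by taking $F=0$. Hence the polylogarithmic loss can be removed without adding a dimension or using the boundary. Part (b) shows that, for small step sizes, an exponent of order $T$ does require the boundary. The lower bounds are proved in Appendix~\ref{app:int}.

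\section{Instability under Random Perturbations}\label{sec:rand}

The instability in Theorem~\ref{thm:main}(a) does not rely on a carefully chosen direction of perturbation.

\begin{theorem}\label{thm:rand}
There is $c=c(\kappa)>0$ with the following property. Let $\ell\le1/2$, $\eps\le c\bar\eta$ and $\alpha\in(0,1)$. Then there is a four-dimensional instance whose domain contains the ball of radius $\eps$ about the origin and such that, for $p$ uniform in this ball,
\[
\Pr\bigl[\|A(p)-A(0)\|\ge c\,\alpha\,\Lambda(\bar\eta)\bigr]\ge1-\alpha .
\]
\end{theorem}

The reason is that the first projection sends most of the ball to the two endpoints of one short edge, and these endpoints lie on the two diverging trajectories. Appendix~\ref{app:rand} gives the proof.

\section{Discussion and Limitations}

Well-conditioned MD has two sources of exponential instability. Curvature of the objective alone produces an exponent of order $\eta LT$, and the constraint produces one of order $T$. Reducing the step size slows the first kind of growth. For the second kind, it lowers the scale at which geometric growth stops, but the rate remains at least $(\kappa+1)/(2\sqrt\kappa)$.

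\paragraph{Open questions.}
\begin{itemize}
\item When $\eta T>D$, the bounds in Theorem~\ref{thm:main}(a) can differ by a factor of order $\eta T/D$. The answer is known up to constants if $\eps\rho^T=O(\bar\eta)$, or if $\eps\rho^{(1-\gamma)T}\ge D$ for a fixed $\gamma$. What is it in between?
\item Can a linear objective in dimension three produce a constant gap from $\eps=e^{-\Omega(T)}$? Our three-dimensional construction with rate $\rho$ stops at scale $\bar\eta$.
\end{itemize}

\paragraph{Limitations.}
As in \cite{VSSK}, the instances depend on $\eps$, $\eta$ and $T$. Our functions are defined on all of $\R^d$ and have Lipschitz gradients. Convolution with a narrow Gaussian makes them real analytic, preserves the parameters, and moves the first $T$ iterates arbitrarily little. We do not, however, obtain uniform bounds on their third derivatives or on the curvature of the boundary.

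\appendix

\section{Upper Bounds}\label{app:upper}

In the appendices, constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $\kappa$, and on $M$, $\delta$ and $\gamma$ where these occur. We identify $\R^2$ with $\CC$, so that $\ip{z,z'}=\re(z\overline{z'})$. Let $\disc=\{z:\ip{z,1-z}\ge0\}$ be the closed disc with diameter $[0,1]$. For $a\in\CC$, write $\hat a=(a-1)/(\kappa-1)$.

\subsection{One Step}

Given $w,w'\in\W$, put
\[
x=w-w',\qquad\theta=\nabla R(w)-\nabla R(w'),\qquad r=\frac{\theta-x}{\kappa-1},\qquad g=\frac{\nabla F(w)-\nabla F(w')}{L},
\]
with $g=0$ if $L=0$. Mollifications of $F/L$ and of $(R-\frac12\|\cdot\|^2)/(\kappa-1)$ have Hessians between $0$ and $I$. Hence the gradient of each function, minus half the identity, is $\frac12$-Lipschitz on the interior of $\W$, and by continuity on $\W$. Equivalently,
\begin{equation}\label{eq:two}
\ip{g,x-g}\ge0,\qquad\ip{r,x-r}\ge0 .
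\end{equation}

\begin{lemma}[Sharp one-step bounds]\label{lem:one}
If $x\ne0$ and \eqref{eq:two} holds, then $\ip{\theta,x}\ge\|x\|^2$ and
\[
\|\theta-\ell g\|\le\min\Bigl\{\kappa\|x\|,\ \rho\,\frac{\ip{\theta,x}}{\|x\|},\ \rho_\circ\|\theta\|\Bigr\}.
\]
Moreover, there are $a,b,a_\circ,b_\circ\in\CC$, continuous in $\ell\in[0,1]$ and with $\hat a,b,\hat a_\circ,b_\circ\in\disc$, such that
\begin{align}
a-\ell b&=\rho m\omega,&&\text{where } m=\re a\in(1,\kappa),\ |\omega|=1,\ \operatorname{Im}\omega>0,\label{eq:ext}\\
|a_\circ-\ell b_\circ|&=\rho_\circ|a_\circ|,&&\text{and }\re(-b_\circ/a_\circ)>0.\label{eq:extint}
\end{align}
\end{lemma}

\begin{proof}
Normalize $\|x\|=1$, and let $m=\ip{\theta,x}$ and $s=\|\theta\|$. By \eqref{eq:two}, we have $1\le m\le\kappa$, $s^2\le(\kappa+1)m-\kappa$ and $\|g-x/2\|\le1/2$. Thus
\[
\|\theta-\ell g\|\le Q+\ell/2,\qquad\text{where }Q^2=\|\theta-\ell x/2\|^2=s^2-\ell m+\ell^2/4 .
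\]
Eliminating $s$ and using $\rho(2\sqrt\kappa-\ell)=\kappa+1-\ell$ gives
\[
Q^2\le(\kappa+1-\ell)m-\kappa+\ell^2/4=(\rho m-\ell/2)^2-(\rho m-\sqrt\kappa)^2 .
\]
The middle expression is at most $(\kappa-\ell/2)^2$. This proves the first two bounds. Eliminating $m$ instead and using \eqref{eq:rhoint} gives the third:
\[
Q^2\le s^2-\ell\,\frac{s^2+\kappa}{\kappa+1}+\frac{\ell^2}4
=\Bigl(\rho_\circ s-\frac\ell2\Bigr)^2-\frac{\ell(\kappa+1)}{4\kappa}\Bigl(\rho_\circ s-\frac{2\kappa}{\kappa+1}\Bigr)^2 .
\]

For the equality cases, consider the open upper semicircle with diameter $[1,\kappa]$. Let $a$ be its point with real part $\sqrt\kappa/\rho$, and let $a_\circ$ be its point with modulus $2\kappa/((\kappa+1)\rho_\circ)$. Both numbers lie in $(1,\kappa)$: we have $1<\rho<\sqrt\kappa$, and the inequality $\rho_\circ<2\kappa/(\kappa+1)$ reduces to $\ell<1+2\kappa/(\kappa+1)$. Put
\[
\omega=\frac{a-\ell/2}{|a-\ell/2|},\qquad b=\frac{1-\omega}2,
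\]
and define $\omega_\circ,b_\circ$ from $a_\circ$ in the same way. For $(x,\theta,g)=(1,a,b)$, every step in the proof of the second bound is an equality, and $a-\ell b$ is a positive multiple of $\omega$. Likewise, $(1,a_\circ,b_\circ)$ gives equality in the third bound. Finally, since $\re a_\circ>1\ge\ell$,
\[
2\ip{-b_\circ,a_\circ}=\bigl(|a_\circ-\ell/2|-\ell/2\bigr)(1-\re\omega_\circ)>0.\qedhere
\]
\end{proof}

\subsection{The Upper Bounds in Theorems~\ref{thm:main} and~\ref{thm:int}}

Let $x_t,\theta_t,g_t$ be the differences at time $t$ between two runs, and put $p_t=\theta_t-\ell g_t$. We may assume that $x_t\ne0$ for all $t$, since otherwise the runs merge. By \eqref{eq:kkt} and monotonicity of the normal cone, $\ip{\theta_t,x_t}\le\ip{p_{t-1},x_t}$ for $t\ge1$. Lemma~\ref{lem:one} now gives
\[
\|p_0\|\le\kappa\eps,\qquad\|p_t\|\le\rho\|p_{t-1}\|,\qquad\|x_t\|\le\|p_{t-1}\| .
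\]
Hence $\|x_t\|\le\kappa\rho^{t-1}\eps$ for $t\ge1$. For interior trajectories $\theta_t=p_{t-1}$, so $\rho$ can be replaced by $\rho_\circ$. In dimension one we have $0\le\ell g_t/x_t\le1\le\theta_t/x_t$, so $|p_t|\le|\theta_t|\le|p_{t-1}|$ and $\rho$ can be replaced by $1$.

Testing \eqref{eq:kkt} against $w_t$ shows that $\|w_{t+1}-w_t\|\le\eta$. Therefore $\|x_T\|\le\|x_t\|+2\eta(T-t)$ for every $t$, and so $S_d\le2\kappa\Lambda(\eta)$. The bound $S_d\le D$ is trivial.

To prove \eqref{eq:window}, note that convexity, smoothness, \eqref{eq:kkt} and $\ell\le1$ give, for every $u\in\W$,
\begin{align*}
\eta\bigl(F(w_{t+1})-F(u)\bigr)&\le\eta\ip{\nabla F(w_t),w_{t+1}-u}+\tfrac\ell2\|w_{t+1}-w_t\|^2\\
&\le D_R(u,w_t)-D_R(u,w_{t+1}).
\end{align*}
Taking $u=w_t$ gives $\|w_{t+1}-w_t\|^2\le2\eta(F(w_t)-F(w_{t+1}))$. Taking $u$ to be a minimizer and summing gives $\eta(F(w_t)-\min_\W F)\le\kappa D^2/(2t)$. Thus $\sum_{i\ge t}\|w_{i+1}-w_i\|^2\le\kappa D^2/t$. By Cauchy--Schwarz, each run moves at most $D\sqrt{\kappa(T-t)/t}$ after time $t$. \qed

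\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Construction}

We first prescribe the differences between two runs, and then build an instance around them. Write $\Delta v_i=v_{i+1}-v_i$. A \emph{skeleton} is a sequence $(x_t,\theta_t,g_t,n_t)_{t=0}^T$ of vectors in $\R^d$ with $x_0\ne0$ and
\begin{equation}\label{eq:skel}
\theta_{t+1}+n_{t+1}=\theta_t-\ell g_t\qquad(0\le t<T).
\end{equation}
The vector $n_t$ represents the difference of the two normal vectors in \eqref{eq:kkt}. As before, $r_t=(\theta_t-x_t)/(\kappa-1)$.

For nonnegative weights $\mu=(\mu_i)$, define
\[
B_\mu(s,t)=\sum_{i=\min\{s,t\}}^{\max\{s,t\}-1}\mu_i\,\bigl|i+\tfrac12-s\bigr| .
\]
Each factor $|i+\frac12-s|$ is at least $\frac12$. For $J\le|s-t|$, the $J$ factors at the end of the range nearest to $t$ have sum
\begin{equation}\label{eq:J}
J\bigl(|s-t|-J/2\bigr)\ge J|s-t|/2 .
\end{equation}
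In particular, unit weights give $B_{\mathbf1}(s,t)=(s-t)^2/2$.

\begin{definition}
Let $M\ge1$. A pair of sequences $(u,q)$ is \emph{$M$-tame} with weights $\mu$ if, for all $i,s,t$,
\[
\|\Delta u_i\|\le M,\qquad\|\Delta q_i\|\le M\mu_i,\qquad\ip{q_t,u_s}\ge-MB_\mu(s,t).
\]
Such a pair is \emph{short} if, in addition, $\|u_t\|\le M$ and $\|q_i\|,\|q_{i+1}\|\le M\mu_i$ for all $t$ and $i$.
\end{definition}

The two additional bounds, together with $\ip{q_t,u_t}\ge0$, already imply $2M^2$-tameness. Indeed, for $s\ne t$ they give $\|q_t\|\le2MB_\mu(s,t)$.

\begin{definition}
A skeleton is \emph{$M$-regular} with weights $\mu,\mu'$ if its three pairs
\[
(x,n),\qquad(x-g,g),\qquad(x-r,r)
\]
are $M$-tame with weights $\mu$, $\mu'$ and $\mathbf1$, respectively, and each of
\[
\sum_i\mu_i,\quad\ell\sum_i\mu_i',\quad\max_i\mu_i',\quad\max_t\|n_t\|,\quad\ell\max_t\|g_t\|,\quad\|x_0\|/T
\]
is at most $M$.
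\end{definition}

We always assume that $\mu_i\ge1$ for $i\le1$. Raising these weights to $1$ preserves tameness and shortness and increases $M$ by at most $2$.

Fix orthonormal vectors $e,e'$ and numbers $\beta>0$ and $0<\sigma\le\beta^2$. The vector $e$ is the clock direction, and $-e'$ will be close to the outward normals of $\W$ along the trajectories. For a pair $(u,q)$, let $I_t(u,q)=\frac12\sum_{i<t}\ip{q_i+q_{i+1},\Delta u_i}$. Given a regular skeleton, set
\begin{gather*}
\zeta_t=\beta\sum_{i<t}\mu_i,\qquad y_t=\frac12\sum_{i<t}(\zeta_i+\zeta_{i+1})+\sigma^2I_t(x,n),\\
\bar w_t=te+y_te',\qquad\bar n_t=\zeta_te-e',\qquad w_t^\pm=\bar w_t\pm\sigma x_t,\qquad n_t^\pm=\bar n_t\pm\sigma n_t .
\end{gather*}
Here and below, a bar on a vector marks the average over the two runs. These points move at about unit speed, and we will rescale them by $h=\bar\eta/(3\kappa)$.

\subsection{Auxiliary Lemmas}

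The following two lemmas are proved in Appendix~\ref{app:aux}. The first turns a skeleton into an instance.

\begin{lemma}[Realization]\label{lem:real}
There is $\beta_0(\kappa,M)>0$ such that the following holds for $0<\beta\le\beta_0$. Suppose that an $M$-regular skeleton in $\R^d$ satisfies one of these conditions:
\begin{itemize}
\item[(T)] all its vectors are orthogonal to $e$ and $e'$;
\item[(S)] its three pairs are short, and $x_t\perp\bar n_t$ for all $t$.
\end{itemize}
Then for every $0<\sigma\le\beta^2$ there is an instance of diameter at most $2D/3$ in which $(hw_t^+)$ and $(hw_t^-)$ are MD trajectories. Consequently,
\begin{equation}\label{eq:lb}
S_d\ge\min\bigl\{\eps\|x_T\|/\|x_0\|,\ 2\beta^2h\|x_T\|\bigr\}.
\end{equation}
If $n\equiv0$, the same statement holds with $e'$, $\zeta_t$ and $\bar n_t$ replaced by zero and with $S_d^\circ$ in place of $S_d$.
\end{lemma}

These lower bounds pass to higher dimensions: take the product of $\W$ with a small cube, and add $\frac12\|\cdot\|^2$ in the new coordinates to $R$.

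The second lemma describes the spiral. The number $\tau_t$ is the time scale on which it turns at step $t$.

\begin{lemma}[Spiral]\label{lem:spiral}
Let $0<\delta\le1/4$, and let $a_1,b_1\in\CC$ and $\lambda=-b_1/a_1$ satisfy
\[
\ip{\hat a_1,1-\hat a_1}\ge\delta,\qquad\ip{b_1,1-b_1}\ge\delta,\qquad\re\lambda\ge3\delta .
\]
Let $\tau_k,\dots,\tau_T\ge1$ have increments in $[0,\delta]$. Define complex sequences $x_t,j_t$ and weights $\nu_t$, for $k\le t\le T$, by
\[
x_T=\tau_T,\qquad x_{t+1}=(1+\lambda/\tau_t)x_t,\qquad j_t=b_1x_t/\tau_t,\qquad\nu_t=|x_t|/\tau_t^2,
\]
so that $a_1x_{t+1}=a_1x_t-j_t$. There is a constant $K=K(\kappa,\delta)\ge1$ such that:
\begin{enumerate}[(i)]
\item $|x_t|\le\tau_t$, $|\Delta x_t|\le1$, $|j_t|\le1$, $\nu_t\le1/\tau_T$, and $\sum_{t<T}\nu_t\le1/\delta$;
\item the pair $((1-\hat a_1)x,\hat a_1x)$ is $O(1)$-tame with unit weights;
\item if $\ell\tau_k\ge1$, the pair $(x-j/\ell,j/\ell)$ is $O(1)$-tame with weights $\nu/\ell$;
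\item if $\tau_k\ge K$, the pair $(x_t,j_{t-1})_{k<t\le T}$ is $O(1)$-tame with weights $\nu$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bounds were proved in Appendix~\ref{app:upper}. Let $a,b,m,\omega$ be as in \eqref{eq:ext}.

\paragraph{Part (a).}
We work in $\R^4=\CC\oplus\R e\oplus\R e'$. Choose $a_1$ with $\hat a_1=\frac12+\frac{\mathrm i}4$. Choose $b_1$ of small modulus with $\arg b_1=(\arg a_1-\pi)/2$. Then $b_1$ is in the interior of $\disc$ and $\re(b_1/a_1)<0$, so Lemma~\ref{lem:spiral} applies with some $\delta=\delta(\kappa)$.

Fix $k\in\{0,\dots,T\}$. For $t\ge k$, take the spiral with $\tau_t=K+\delta(t-k)$, and put
\[
\theta_t=a_1x_t,\qquad g_t=0,\qquad n_k=0,\qquad n_t=j_{t-1}\quad(t>k).
\]
For $t<k$, put
\[
x_t=(\rho\omega)^{t-k}\theta_k/m,\qquad\theta_t=ax_t,\qquad g_t=bx_t,\qquad n_t=(m-a)x_t .
\]
For $t<k$ we have $\theta_t-\ell g_t=\rho m\omega x_t=\theta_{t+1}+n_{t+1}$. For $t\ge k$, equation \eqref{eq:skel} is the identity $a_1x_{t+1}+j_t=a_1x_t$. So this is a skeleton, and it satisfies (T).

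We check that it is $O(1)$-regular with the weights
\[
\mu_i=\mu_i'=\rho^{i-k}\quad(i\le k),\qquad\mu_i=\mu_i'=\nu_i\quad(i>k).
\]
These weights are at most $1$ and have sum $O(1)$. All vectors at times $t\le k+1$ have norm $O(\rho^{t-k})$. Together with Lemma~\ref{lem:spiral}(i), (ii) and (iv), this gives every requirement except the bound on $\ip{q_t,u_s}$ when $\min\{s,t\}\le k$, where $(u,q)$ is any of the three pairs.

If $s=t\le k$, this inner product is nonnegative, because $\re(m-a)=0$ and $b,\hat a,\hat a_1\in\disc$. If $s\ne t$, we show that $\|q_t\|\|u_s\|\lesssim B$, where $B=B_\mu(s,t)$ for the first two pairs and $B=B_{\mathbf 1}(s,t)\ge B_\mu(s,t)$ for the third.
\begin{itemize}
\item If $s,t\le k$, the product is $O(\mu_{\min\{s,t\}})$, and $B\ge\mu_{\min\{s,t\}}/2$.
\item If $t\le k<s$, the product is $O(\tau_s)=O(s-k)$, and $B\ge\mu_k(s-k-\frac12)=s-k-\frac12$.
\item If $s\le k<t$, then for the first two pairs the product is $O(1)$ and $B\ge\mu_k/2=1/2$. For the third, the product is $O(t-k)$ and $B=(t-s)^2/2$.
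\end{itemize}

We have $\|x_0\|\lesssim\rho^{-k}$ and $\|x_T\|\gtrsim T-k+1$, so \eqref{eq:lb} gives
\begin{equation}\label{eq:k}
S_4\gtrsim(T-k+1)\min\{\eps\rho^k,\bar\eta\}.
\end{equation}
Suppose that $\eps\le\bar\eta$, and take the largest $k\le T$ with $\eps\rho^k\le\bar\eta$. If $k=T$, the right side of \eqref{eq:k} is $\eps\rho^T\ge\Lambda(\bar\eta)$. Otherwise it is at least
\[
(T-k+1)\bar\eta/\rho\ge\bigl(\eps\rho^k+\bar\eta(T-k)\bigr)/\rho\ge\Lambda(\bar\eta)/\sqrt\kappa .
\]
If $\eps>\bar\eta$, then $k=0$ gives $S_4\gtrsim\bar\eta T$, while the objective $F=0$ gives $S_4\ge\eps$. Hence $S_4\gtrsim\eps+\bar\eta T\ge\Lambda(\bar\eta)$.

\paragraph{Part (b).}
Let $e,e',e''$ be an orthonormal basis of $\R^3$, and let $\phi=\arg\omega\in(0,\pi)$. Consider any unit vectors $v_1,\dots,v_T$ such that consecutive ones form the angle $\phi$. For $1\le t<T$, identify the plane spanned by $v_t,v_{t+1}$ isometrically with $\CC$ so that $v_t=1$ and $v_{t+1}=\omega$. In this plane, put
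\[
x_t=\rho^{t-T}v_t,\qquad\theta_t=ax_t,\qquad g_t=bx_t,\qquad n_t=(m-a)x_t .
\]
At times $0$ and $T$, put $g_t=n_t=0$ and
\[
\theta_0=\kappa x_0=m\rho^{1-T}v_1,\qquad\theta_T=x_T=mv_T .
\]
Both sides of \eqref{eq:skel} equal $m\rho^{t+1-T}v_{t+1}$. Each of the three pairs satisfies $\ip{q_t,u_t}\ge0$, and every vector at time $t$ has norm $O(\rho^{t-T})$. With weights $\mu_i=\mu_i'=\rho^{i-T}$, the skeleton is therefore $O(1)$-regular and its pairs are short.

The weights and the regularity constant do not depend on the vectors $v_t$. We may thus fix $\beta$, and with it the vectors $\bar n_t$, before choosing the $v_t$. For odd $t$, take $v_t=e''$. For even $t$, take $v_t=\cos\phi\,e''+\sin\phi\,v_t'$, where $v_t'$ is a unit vector in the span of $e,e'$ orthogonal to $\bar n_t$. Consecutive angles equal $\phi$, and $x_t\perp\bar n_t$ for all $t$, so (S) holds. Since $\|x_T\|=m\ge1$ and $\|x_T\|/\|x_0\|=\kappa\rho^{T-1}$, the claim follows from \eqref{eq:lb}. \qed

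\subsection{Proofs of Auxiliary Lemmas}\label{app:aux}

The domain, the objective and the regularizer all come from one interpolation inequality.

\begin{lemma}[Interpolation along two trajectories]\label{lem:interp}
Let $(u,q)$ be $M$-tame with weights $\mu$. Let $0<\beta\le1$, and let the sequences $(\bar u,\bar q)$ satisfy, for all $i,j$,
\[
\ip{\Delta\bar q_i,\Delta\bar u_j}\ge\beta\mu_i/5,\qquad\|\Delta\bar q_i\|\le\mu_i,\qquad\|\Delta\bar u_j\|\le2 .
\]
Assume that $(u,q)$ is short, or that all $u_t,q_t$ are orthogonal to all $\bar u_s,\bar q_s$. For $0<\sigma\le\beta/(90M^2)$ and a sign $\iota$, put
\[
U_t^\iota=\bar u_t+\iota\sigma u_t,\qquad Q_t^\iota=\bar q_t+\iota\sigma q_t,\qquad
f_t^\iota=I_t(\bar u,\bar q)+\sigma^2I_t(u,q)+\iota\sigma\ip{\bar q_t,u_t}.
\]
Then, for all $s,t$ and all signs $\iota,\iota'$,
\begin{equation}\label{eq:gap}
f_s^{\iota'}-f_t^\iota-\ip{Q_t^\iota,U_s^{\iota'}-U_t^\iota}\ge\frac\beta{10}B_\mu(s,t).
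\end{equation}
Moreover, there is a convex $1$-smooth function $H$ on $\R^d$ with $\nabla H(U_t^\iota+Q_t^\iota)=Q_t^\iota$ and with Lipschitz constant at most $\max_{t,\iota}\|Q_t^\iota\|$.
\end{lemma}

\begin{proof}
Fix $s,t$ and write $B=B_\mu(s,t)$. For any pair of sequences, expanding in increments gives
\[
E(u,q):=I_s(u,q)-I_t(u,q)-\ip{q_t,u_s-u_t}=\sum_{i,j}c_{ij}\ip{\Delta q_i,\Delta u_j}.
\]
Here $i$ and $j$ range from $\min\{s,t\}$ to $\max\{s,t\}-1$. The coefficient $c_{ij}$ equals $\frac12$ if $i=j$, equals $1$ if $j-i$ has the same sign as $s-t$, and equals $0$ otherwise. Since $\sum_jc_{ij}=|i+\frac12-s|$, we get
\[
E(\bar u,\bar q)\ge\beta B/5,\qquad E(u,q)\ge-M^2B .
\]
The left side of \eqref{eq:gap} equals
\[
E(\bar u,\bar q)+\sigma^2E(u,q)+\sigma^2(1-\iota\iota')\ip{q_t,u_s}
+\sigma\iota'\ip{\bar q_s-\bar q_t,u_s}-\sigma\iota\ip{q_t,\bar u_s-\bar u_t}.
\]
The third term is at least $-2\sigma^2MB$. In the orthogonal case the last two terms vanish. In the short case, $\|\bar q_s-\bar q_t\|\le2B$, and \eqref{eq:J} with $J=1$ gives $\|q_t\|\,|s-t|\le2MB$. The last two terms then have total absolute value at most $6\sigma MB$. In both cases the whole expression is at least $(\beta/5-9\sigma M^2)B\ge\beta B/10$.

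By \eqref{eq:gap}, the convex function $f(v)=\max_{t,\iota}\{f_t^\iota+\ip{Q_t^\iota,v-U_t^\iota}\}$ satisfies $Q_t^\iota\in\partial f(U_t^\iota)$. Its Moreau envelope $H(w)=\min_v\{f(v)+\frac12\|w-v\|^2\}$ is convex and $1$-smooth, and it inherits the Lipschitz bound of $f$. At $w=U_t^\iota+Q_t^\iota$ the minimum is attained at $v=U_t^\iota$, so $\nabla H(w)=w-v=Q_t^\iota$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
By regularity, $\zeta_t=O(\beta)$ and $\Delta y_t=O(\beta)$, so $\Delta\bar w_t=e+O(\beta)$. We apply Lemma~\ref{lem:interp} three times. In each application the barred sequences lie in the span of $e,e'$, so either (T) or (S) supplies the required alternative. The other hypotheses hold once $\beta_0$ is small.

\emph{The domain.} Apply the lemma to $(x,n)$ with $(\bar u,\bar q)=(\bar w,\bar n)$. Here $\ip{\Delta\bar n_i,\Delta\bar w_j}=\beta\mu_i$. By the definition of $y_t$,
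\[
I_t(\bar w,\bar n)=\frac12\sum_{i<t}(\zeta_i+\zeta_{i+1})-y_t=-\sigma^2I_t(x,n).
\]
Since also $x_t\perp\bar n_t$, all the values $f_t^\iota$ vanish. Thus \eqref{eq:gap} becomes
\begin{equation}\label{eq:normal}
\ip{n_t^\iota,w_s^{\iota'}-w_t^\iota}\le-\frac\beta{10}B_\mu(s,t).
\end{equation}
Let $t\ge1$ and $s=0$, and average over $\iota'$. As $\bar w_0=0$ and $\mu_0\ge1$, this gives $\ip{n_t^\iota,-w_t^\iota}\le-\beta/20$. Since $\|n_t^\iota\|\le2$, it follows that
\begin{equation}\label{eq:ball}
\ip{n_t^\iota,v-w_t^\iota}\le-3\beta/100\qquad\text{whenever }\|v\|\le\beta/100 .
\end{equation}
Let $\W_1$ be the convex hull of this ball and all the points $w_t^\pm$. By \eqref{eq:normal} and \eqref{eq:ball}, $n_t^\pm\in N_{\W_1}(w_t^\pm)$ for $t\ge1$. The set $\W_1$ lies within distance $O(\beta T)$ of the segment $[0,Te]$, so its diameter is at most $2T$.

\emph{The objective.} Put $\xi_t=\beta\sum_{i<t}\mu_i'$. Apply the lemma to $(x-g,g)$ with $(\bar u_t,\bar q_t)=(\bar w_t-\xi_te,\xi_te)$. Here $\Delta\bar q_i=\beta\mu_i'e$ and $\Delta\bar u_j=e+O(\beta)$. We obtain a convex $1$-smooth function $H_F$ with $\nabla H_F(w_t^\pm)=\xi_te\pm\sigma g_t$. By regularity, $\ell\xi_t=O(\beta)$ and $\ell H_F$ is $O(\beta)$-Lipschitz. Hence
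\[
F_1(w)=\Bigl\langle e'-\frac{\kappa+1}2e,\,w\Bigr\rangle+\ell H_F(w)
\]
is convex, $\ell$-smooth and $3\kappa$-Lipschitz.

\emph{The regularizer.} Define
\[
\bar\theta_0=0,\qquad\Delta\bar\theta_t=\Bigl(\frac{\kappa+1}2-\ell\xi_t-\zeta_{t+1}\Bigr)e,\qquad\bar r_t=\frac{\bar\theta_t-\bar w_t}{\kappa-1}.
\]
Both $\bar r$ and $\bar w-\bar r$ have increments $e/2+O(\beta)$. We can therefore apply the lemma to $(x-r,r)$ with $(\bar u,\bar q)=(\bar w-\bar r,\bar r)$, with unit weights, and with $1$ in place of $\beta$. We obtain a convex $1$-smooth function $H_R$ with $\nabla H_R(w_t^\pm)=\bar r_t\pm\sigma r_t$. The function
\[
R_1=\tfrac12\|\cdot\|^2+(\kappa-1)H_R
\]
is $1$-strongly convex and $\kappa$-smooth, and $\nabla R_1(w_t^\pm)=\bar\theta_t\pm\sigma\theta_t$.

\emph{The trajectories.} By the definition of $\bar\theta$ and by \eqref{eq:skel},
\begin{equation}\label{eq:traj}
\begin{split}
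&\nabla R_1(w_t^\pm)-\nabla F_1(w_t^\pm)-\nabla R_1(w_{t+1}^\pm)\\
&\qquad=\zeta_{t+1}e-e'\pm\sigma(\theta_t-\ell g_t-\theta_{t+1})=n_{t+1}^\pm .
\end{split}
\end{equation}
This is \eqref{eq:kkt} with unit step size. Now set
\[
\W=h\W_1,\qquad R(w)=h^2R_1(w/h),\qquad F(w)=\eta^{-1}h^2F_1(w/h).
\]
The diameter of $\W$ is at most $2hT\le2D/3$. The objective is $L$-smooth, with Lipschitz constant at most $3\kappa h/\eta\le1$. The sequences $(hw_t^\pm)$ satisfy \eqref{eq:kkt}, and their distance at time $t$ is $2\sigma h\|x_t\|$. Choosing $\sigma=\min\{\beta^2,\eps/(2h\|x_0\|)\}$ proves \eqref{eq:lb}.

In the variant with $n\equiv0$, omit the first application of Lemma~\ref{lem:interp}, and let $\W_1$ be the closed $\beta$-neighborhood of the convex hull of the points $w_t^\pm$. The rest of the proof is unchanged. The right side of \eqref{eq:traj} is then zero, and both trajectories are interior.
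\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spiral}]
Since $|b_1|\le1\le|a_1|$, we have $|\lambda|\le1$. Hence
\[
\Bigl(\frac{\tau_{t+1}}{\tau_t}\Bigr)^2\le1+\frac{3\delta}{\tau_t}\le\frac{|x_{t+1}|}{|x_t|}\le1+\frac1{\tau_t},
\qquad\text{so}\qquad
\nu_t\le\nu_{t+1}\le\Bigl(1+\frac1{\tau_t}\Bigr)\nu_t .
\]
It follows that $\nu_t\le\nu_T=1/\tau_T$ and $|x_t|\le\tau_t$, and that $|\Delta x_t|$ and $|j_t|$ are at most $\nu_t\tau_t\le1$. Moreover,
\[
\frac{|x_{t+1}|}{\tau_{t+1}}-\frac{|x_t|}{\tau_t}\ge\frac{2\delta|x_t|}{\tau_t\tau_{t+1}}\ge\delta\nu_t,
\qquad
|\Delta j_t|=|b_1x_t|\,\frac{|\tau_t+\lambda-\tau_{t+1}|}{\tau_t\tau_{t+1}}\le2\nu_t .
\]
Summing the first inequality completes (i). The second, with (i) and the monotonicity of $\nu$, gives all the increment bounds in (ii)--(iv).

Let $(u,q)$ be one of the pairs in (ii)--(iv), and let $\mu$ denote its weights. It remains to bound $\ip{q_t,u_s}$ from below. Fix a small constant $c_0\in(0,1]$. If $|i-t|\le c_0\tau_t+1$, then $|\tau_i-\tau_t|\le\delta|i-t|\le\tau_t/2$. Multiplying the one-step ratios between $i$ and $t$ therefore gives
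\begin{equation}\label{eq:local}
x_i/x_t=1+O(|i-t|/\tau_t),\qquad\mu_i\gtrsim\mu_t .
\end{equation}

Suppose first that $|s-t|\le c_0\tau_t$. In cases (ii), (iii) and (iv), respectively, $\ip{q_t,u_s}$ is a positive multiple of
\[
\Bigl\langle\hat a_1,(1-\hat a_1)\frac{x_s}{x_t}\Bigr\rangle,\qquad
\Bigl\langle b_1,\Bigl(1-\frac{b_1}{\ell\tau_s}\Bigr)\frac{x_s}{x_t}\Bigr\rangle,\qquad
\Bigl\langle b_1,\frac{x_s}{x_{t-1}}\Bigr\rangle .
\]
Each expression is at least $\delta$ when the ratio of the $x$'s is replaced by $1$. By \eqref{eq:local}, that ratio is $1+O(c_0)$ in the first two cases and $1+O(c_0+1/K)$ in the third. So $\ip{q_t,u_s}\ge0$ if $c_0$ is small and $K$ is large.

Suppose now that $|s-t|>c_0\tau_t$. Then $\tau_s\le\tau_t+|s-t|\lesssim|s-t|$. In all three cases, $|u_s|\lesssim|s-t|$ and $|q_t|\le\mu_t\tau_t$. Applying \eqref{eq:J} with $J=\lceil c_0\tau_t\rceil$, together with \eqref{eq:local}, yields
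\[
B_\mu(s,t)\gtrsim\mu_t\tau_t|s-t|\gtrsim|q_t||u_s|.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:int}}\label{app:int}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
The upper bounds were proved in Appendix~\ref{app:upper}. Take $a_\circ,b_\circ$ from \eqref{eq:extint}, and put $\lambda_\circ=-b_\circ/a_\circ$, so that $|1+\ell\lambda_\circ|=\rho_\circ$. By continuity on the compact interval $\ell\in[0,1]$, we have $\re\lambda_\circ\gtrsim1$. By \eqref{eq:rhoint}, $\log\rho_\circ\gtrsim\ell$. Both skeletons below have $n\equiv0$, so we use the last part of Lemma~\ref{lem:real}.

\emph{Part (a).} We work in $\R^3=\CC\oplus\R e$. For a small $\chi>0$, define
\[
\hat a_1=(1-\chi)\hat a_\circ+\chi/2,\qquad b_1=(1-\chi)b_\circ+\chi/2 .
\]
Both points satisfy $\ip{z,1-z}\ge\chi/4$, and $\lambda=-b_1/a_1=\lambda_\circ+O(\chi)$. Since $\rho_\circ-\rho_\circ^{1-\gamma/2}\ge\frac\gamma2\log\rho_\circ\gtrsim\ell$, we can choose $\chi=\chi(\kappa,\gamma)$ so that
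\[
\re\lambda\gtrsim1,\qquad|1+\ell\lambda|\ge\rho_\circ-O(\chi\ell)\ge\rho_\circ^{1-\gamma/2}.
\]
Thus Lemma~\ref{lem:spiral} applies with some $\delta=\delta(\kappa,\gamma)$. Use it on the whole range $0\le t\le T$, with
\[
\tau_t=1/\ell+\delta\max\{t-t_1,0\},\qquad t_1=\lfloor(1-\gamma/2)T\rfloor<T .
\]
Put $\theta_t=a_1x_t$ and $g_t=j_t/\ell$, so that \eqref{eq:skel} holds. The moduli $|x_t|$ increase, and each of the first $t_1+1$ steps multiplies them by $|1+\ell\lambda|$. Hence $|x_T|/|x_0|\ge\rho_\circ^{(1-\gamma)T}$.

Multiply the whole skeleton by $\min\{1,T/\tau_T\}$. This preserves tameness and gives
\[
|x_0|\le T,\qquad|x_T|=\min\{\tau_T,T\}\ge\delta\gamma T/2 .
\]
By Lemma~\ref{lem:spiral}(i)--(iii), the skeleton is $O(1)$-regular with $\mu=0$ and $\mu'=\nu/\ell\le1$. It satisfies (T). Since $\bar\eta T=\min\{\eta T,D\}$, the claim follows from \eqref{eq:lb}.

\emph{Part (b).} We work in $\R^2=\CC$, with any unit vector $e$. Put $\theta_t=(1+\ell\lambda_\circ)^{t-T}$ for $1\le t\le T$. For $1\le t<T$, put $x_t=\theta_t/a_\circ$ and $g_t=b_\circ x_t$. At the endpoints, put
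\[
\theta_0=\kappa x_0=\theta_1,\qquad x_T=\theta_T=1,\qquad g_0=g_T=0 .
\]
Then \eqref{eq:skel} holds, each pair satisfies $\ip{q_t,u_t}\ge0$, and all vectors at time $t$ have modulus $O(\rho_\circ^{t-T})$. Take $\mu=0$ and $\mu_i'=\rho_\circ^{i-T}$. Since $\ell\sum_i\mu_i'\le\ell/(\rho_\circ-1)=O(1)$, the skeleton is $O(1)$-regular and satisfies (S). Finally, $|x_T|/|x_0|=\kappa\rho_\circ^{T-1}$, and \eqref{eq:lb} gives the claim.
\end{proof}

\section{Proofs for Section~\ref{sec:rand}}\label{app:rand}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Take the skeleton from the proof of Theorem~\ref{thm:main}(a), with the value of $k$ chosen there for $\eps\le\bar\eta$. We work with the unscaled objects $\W_1,R_1,F_1$ from the proof of Lemma~\ref{lem:real}, for a small constant $\beta$. In these units the radius of the perturbation is $\eps'=\eps/h$. If $c$ is small, then $2\kappa\eps'\le\beta/100$, and in particular $\W_1$ contains the ball of radius $\eps'$. Choose
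\[
\sigma=\min\Bigl\{\beta^2,\ \frac{\alpha\eps'}{4\kappa\|x_0\|}\Bigr\}.
\]

\emph{The first step.} The map $\Psi=\nabla R_1-\nabla F_1$ is $\kappa$-Lipschitz by Lemma~\ref{lem:one}. It is $\frac12$-strongly monotone because $\ell\le\frac12$. For $\|p\|\le\eps'$, let $z^\pm=\Psi(p)-\Psi(w_0^\pm)$, so that $\|z^\pm\|\le2\kappa\eps'\le\beta/100$. By \eqref{eq:traj}, the step from $p$ lands at $w_1^\pm$ exactly when
\begin{equation}\label{eq:land}
\ip{n_1^\pm+z^\pm,v-w_1^\pm}\le0\qquad\text{for all }v\in\W_1 .
\end{equation}
It suffices to test the points whose convex hull defines $\W_1$. If $v=w_s^\iota$ with $s\ne1$, then $B_\mu(s,1)\ge|s-1|/2$, because $\mu_i\ge1$ for $i\le1$. Also $\|v-w_1^\pm\|\le2|s-1|$, because $\|x_1\|=O(1)$ and $\beta$ is small. If $\|v\|\le\beta/100$, then $\|v-w_1^\pm\|\le2$. In these two cases, \eqref{eq:normal} and \eqref{eq:ball} give
\[
\ip{n_1^\pm,v-w_1^\pm}\le-\frac\beta{100}\|v-w_1^\pm\|,
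\]
which implies the inequality in \eqref{eq:land}. For the remaining point $v=w_1^\mp$, that inequality follows from \eqref{eq:normal} whenever $\pm\ip{z^\pm,x_1}\ge0$.

Put $u=x_1/\|x_1\|$. We have shown that the step from $p$ lands at $w_1^+$ or $w_1^-$ unless
\[
\ip{\Psi(w_0^-),u}<\ip{\Psi(p),u}<\ip{\Psi(w_0^+),u}.
\]
This interval has length at most $2\kappa\sigma\|x_0\|\le\alpha\eps'/2$. By strong monotonicity, the exceptional points $p$ meet each line parallel to $u$ in a set of length at most $\alpha\eps'$. By Fubini's theorem, their probability is at most
\[
\frac{\alpha\eps'\cdot\frac43\pi(\eps')^3}{\frac12\pi^2(\eps')^4}=\frac{8\alpha}{3\pi}<\alpha .
\]
For every other $p$, the run ends at $w_T^+$ or $w_T^-$.

\emph{The unperturbed run.} Consider the isometry that negates $\CC$ and fixes $e$ and $e'$. In each application of Lemma~\ref{lem:interp}, it exchanges the two signs of the data, and $f_t^+=f_t^-$ by (T). It therefore preserves $\W_1$, $R_1$ and $F_1$. By uniqueness of the MD update, the run from $0$ stays in the span of $e,e'$, and so it ends at distance at least $\sigma\|x_T\|$ from both $w_T^+$ and $w_T^-$. After rescaling, this distance is
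\[
h\sigma\|x_T\|\gtrsim\alpha\,(T-k+1)\min\{\eps\rho^k,\bar\eta\}\gtrsim\alpha\,\Lambda(\bar\eta),
\]
by the computation following \eqref{eq:k}.
\end{proof}

\end{document}
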